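# Universal Stochastic Chains and Euclidean Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic chaining bounds the generalization error of a learning algorithm by passing its output through a sequence of noisy channels. The best sequence depends on the law of the output, which is rarely known. We ask when one sequence, fixed in advance, is within a constant factor of the best for every law. For hypothesis spaces that are $\ell_2$-products of a metric space $\mathcal T$, this is possible uniformly in the number of factors if and only if $\mathcal T$ has a bi-Lipschitz embedding into Hilbert space. The optimal factor lies between constant multiples of $\sqrt{c_2(\mathcal T)}$ and $c_2(\mathcal T)$, where $c_2$ is the Euclidean distortion, and both ends are attained. For a normed space, its order is the square root of the Banach–Mazur distance to Euclidean space, and additive Gaussian noise attains it. A fixed hierarchy of partitions loses an unbounded factor even on the unit interval. The same embedding criterion decides when source-independent successive refinement is possible with constant-factor losses.

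## 1 Introduction

### 1.1 Motivation

Asadi, Abbe and Verdú [1] combined mutual information bounds with chaining along nested partitions. Zhou, Tian and Liu [2] replaced the partitions by a Markov chain of noisy versions of the output, as in successive refinement source coding. They suggested optimizing the chain when the output law is known, and using Gaussian noise, uniform noise or partitions otherwise.

The output law depends on the unknown data distribution, so the second situation is the usual one. It raises three questions.

- **Existence:** On which spaces can one chain compete with all optimized chains?
- **Design:** How large is the unavoidable loss, and which noise attains it?
- **Randomness:** Can a fixed hierarchy of partitions do equally well?

Two examples make the questions concrete.

- **Example 1:** The increments of the loss are controlled by the $\ell_1$ norm of an $m$-vector, or by the nuclear norm of an $m\times m$ matrix.
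- **Example 2:** They are controlled by the supremum norm, or by the spectral norm.

Replacing these norms by a Euclidean norm costs a factor $\sqrt m$. One might hope that noise adapted to the norm removes this cost. We show that the optimal loss is $m^{1/4}$, up to a logarithm in the second example, and that Gaussian noise already achieves it.

### 1.2 Main contribution: the price of a fixed chain

We fix only the noise. After seeing the output law, the analyst may still choose which levels to use and how to map each noisy observation back to a hypothesis. The *price* of the noise is the largest ratio between the resulting bound and the bound from a fully optimized chain.

Our main result is a converse for arbitrary channels: bounded price on the products of $\mathcal T$ forces $\mathcal T$ to embed into Hilbert space. Hellinger distance is Hilbertian, so outside Hilbert geometry a channel that distinguishes distant hypotheses must also reveal small perturbations. The chaining bound charges this extra information to a long step.

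The difficulty is that different laws may be resolved at unrelated levels. We find a common level by applying the chain to mixtures of nearby laws and using concentration of measure. For normed spaces, an estimation inequality for the Gaussian channel gives a matching upper bound.

### 1.3 Related works

Mutual information bounds originate with Russo and Zou [3] and Xu and Raginsky [4]. General chaining frameworks were developed in [5,6]. Haghifam et al. [7] proved limitations of single-level bounds for gradient descent, including bounds with Gaussian perturbations.

Liu [8] showed that a rate-distortion integral characterizes the largest expected value of a Gaussian process at an index with a given law. Zadik [9], Pathak and Zhivotovskiy [10], and [11] relate such integrals to estimation in Gaussian noise. The Hilbert-space case of our upper bound is essentially contained in these works. Our contributions are the converse, the sharp order for norms, and the separation from partitions.

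The converse uses the duality of Linial, London and Rabinovich [12] and the Hellinger direct-sum method of [13,14]. Its closest conceptual predecessor is the work of Andoni, Krauthgamer and Razenshteyn [15], who derive embeddings from sketches of normed spaces and their sums.

### 1.4 Organization of the paper

Section 2 fixes notation, Section 3 states the results, Section 4 treats the examples, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Notation and preliminaries

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Metric spaces are separable and have at least two points. Output laws are finitely supported, and no constant depends on the size of the support.

### 2.1 Generalization error

A learner maps a sample $Z$ to a hypothesis $W$ in a metric space $(\mathcal W,d)$. Let $X_w$ be the population risk of $w$ minus its empirical risk. As in [2], this process is centered and satisfies
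$$\mathbb E e^{t(X_w-X_{w'})}\le e^{t^2d^2(w,w')/2}\qquad(t\in\mathbb R).$$
The expected generalization error is $\mathbb EX_W$. We write $\mu$ for the law of $W$, and $d_2(Y,Y')=(\mathbb E d^2(Y,Y'))^{1/2}$.

### 2.2 Metric spaces and Euclidean distortion

The product $\mathcal T^n$ carries the metric $d^2(x,y)=\sum_i d^2(x_i,y_i)$. The Euclidean distortion $c_2(\mathcal T)$ is the infimum of the numbers $D$ for which some map $\phi:\mathcal T\to\ell_2$ satisfies
$$d(x,y)/D\le|\phi(x)-\phi(y)|\le d(x,y).\tag{1}$$
Applying $\phi$ coordinatewise gives (1) on $\mathcal T^n$. We use three standard facts.

- The distortion $c_2(\mathcal T)$ is the supremum of the distortions of the finite subsets of $\mathcal T$.
- For a finite-dimensional normed space $E$, differentiation shows that $\phi$ may be taken linear. Thus $c_2(E)$ is the Banach–Mazur distance $d_E$ to Euclidean space.
- If $T$ is finite and $c_2(T)>D\ge1$, then [12] provides symmetric weights $a_{xy},b_{xy}\ge0$ such that, for all $f:T\to\mathbb R$,
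$$\begin{aligned}\sum b_{xy}(f(x)-f(y))^2&\le\sum a_{xy}(f(x)-f(y))^2,\\ \sum b_{xy}d^2(x,y)&>D^2\sum a_{xy}d^2(x,y).\end{aligned}\tag{2}$$

### 2.3 Information measures and rate distortion

Define
$$R_\mu(\sigma)=\inf\{I(W;Y):d_2(W,Y)\le\sigma\},\qquad\Gamma(\mu)=\int_0^\infty\sqrt{R_\mu(\sigma)}\,d\sigma.$$
The squared Hellinger distance $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$ satisfies $h^2\ge\mathrm{TV}^2/2$.

Suppose a fair bit $\xi$ selects $W=x$ or $W=x'$, and an observation $V$ has law $P$ or $P'$ accordingly. For every estimator $g$,
$$I(\xi;V)\ge\tfrac12h^2(P,P'),\qquad\mathbb Ed^2(W,g(V))\ge\tfrac14d^2(x,x')\bigl(1-\mathrm{TV}(P,P')\bigr).\tag{3}$$
The first inequality follows from $D_{\rm KL}\ge2h^2$ and the triangle inequality for $h$. The second follows by integrating $d^2(g,x)+d^2(g,x')\ge d^2(x,x')/2$ against $\frac12\min(dP,dP')$.

## 3 Main results

### 3.1 Main theorems

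**Definition 1 (Ladder).** A ladder $\mathsf V$ on $\mathcal W$ is a channel from $\mathcal W$ to a sequence $(V_k)_{k\in\mathbb Z}$ in standard Borel spaces, such that
$$W\to\cdots\to V_k\to V_{k-1}\to\cdots$$
is a Markov chain for every input law. We put $V_\infty=W$ and $I_k(\mu)=I(W;V_k)$.

A *selection* consists of finitely many levels $k_1\le\dots\le k_J=\infty$ and hypotheses $W_0,\dots,W_J$. Here $W_0$ is constant, $W_j$ is a function of $V_{k_j}$, and $W_J=W$. Every selection gives
$$\mathbb EX_W\le\sum_{j=1}^J d_2(W_j,W_{j-1})\sqrt{2I_{k_j}(\mu)}.\tag{4}$$
This is the mutual information bound of [2]. To obtain it, telescope, apply the Donsker–Varadhan inequality to each increment, and use
$$I(Z;W_j,W_{j-1})\le I(Z;V_{k_j})\le I_{k_j}(\mu).$$
The last inequality is an equality for deterministic learners.

**Definition 2 (Price).** Let $\mathsf B(\mathsf V,\mu)$ be the infimum of the right side of (4) over selections, and let $\mathsf B^*(\mu)=\inf_{\mathsf V}\mathsf B(\mathsf V,\mu)$. The price of $\mathsf V$ is
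$$\sup_\mu\ \mathsf B(\mathsf V,\mu)/\mathsf B^*(\mu),$$
where point masses are excluded. Let $\mathsf U(\mathcal W)$ be the infimum of the price over all ladders, and put $\mathsf U_\infty(\mathcal T)=\sup_n\mathsf U(\mathcal T^n)$.

A ladder on $\mathcal T^n$ need not act coordinatewise, and it may reveal a shared random seed. Given $\phi$ as in (1), the *Gaussian ladder* is
$$V_k=\phi(W)+\sum_{i>k}N_i,$$
where the $N_i$ are independent and have independent $\mathcal N(0,3\cdot4^{-i})$ coordinates.

**Theorem 1.** For every metric space $\mathcal T$,
$$c\sqrt{c_2(\mathcal T)}\le\mathsf U_\infty(\mathcal T)\le100\,c_2(\mathcal T).$$
In particular, $\mathsf U_\infty(\mathcal T)$ is finite if and only if $\mathcal T$ has a bi-Lipschitz embedding into Hilbert space.

**Theorem 2.** For every finite-dimensional normed space $E$,
$$c\sqrt{d_E}\le\mathsf U_\infty(E)\le100\sqrt{d_E}.$$

Both upper bounds are achieved by Gaussian ladders using consecutive levels. Theorem 2 shows that the lower end of Theorem 1 is attained. The upper end is attained too.

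**Theorem 3.** For every $D\ge1$ there is a finite metric space $T$ with $c_2(T)\le D$ and $\mathsf U(T)\ge cD$.

A ladder is *deterministic* if each $V_k$ is a function of $W$, that is, if it is a hierarchy of partitions.

**Theorem 4.** Every deterministic ladder on $[0,1]$ has infinite price. For every $\mathcal T$ and $n\ge4$, every deterministic ladder on $\mathcal T^n$ has price at least $cn^{1/4}/\sqrt{\log n}$.

**Corollary 1.** The following are equivalent.

1. $c_2(\mathcal T)<\infty$.
2. There are constants $\alpha,\beta$ and, for each $n$, a ladder on $\mathcal T^n$ with the following property. For all $\mu$, $\sigma>0$ and $R>R_\mu(\sigma)$, some level has $I_k(\mu)\le\alpha R$ and admits an estimator with $d_2(W,g(V_k))\le\beta\sigma$.

### 3.2 Relations to existing results

**The benchmark.** We have
$$\mathsf B^*(\mu)\ge\sqrt2\,\Gamma(\mu).\tag{5}$$
Indeed, given a selection, put $t_j=\sum_{i>j}d_2(W_i,W_{i-1})$. Then $R_\mu(\sigma)\le I_{k_j}(\mu)$ on $[t_j,t_{j-1})$, and $R_\mu(\sigma)=0$ for $\sigma\ge t_0$. Integration gives (5). In particular, $\mathsf B^*(\mu)>0$ unless $\mu$ is a point mass.

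Since $\mathbb EX_W\le\mathsf B^*(\mu)$, our lower bounds also show looseness relative to the true generalization error.

**Stochastic and deterministic chains.** On $[0,1]$, the Gaussian ladder has price at most 100, while every hierarchy of partitions has infinite price. For chains fixed in advance, the advantage of randomization proposed in [2] is therefore unbounded, even on a bounded space.

**Successive refinement.** Lastras and Berger [16] bound the rate loss under squared error by half a bit per coordinate. That guarantee gives little when the rate is much smaller than the dimension. Corollary 1 concerns multiplicative losses at all rates, for sources with arbitrary dependence between coordinates.

## 4 Two examples: the $\ell_1$ norm and the supremum norm

For these norms, no products are needed. The proofs use the conventions and lemmas of Appendix B.

### 4.1 The $\ell_p$ and Schatten norms, $1\le p\le2$

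For $\ell_p^m$ and for the Schatten $p$-norm on $m\times m$ matrices, with $m\ge2$,
$$c\,m^{\frac1{2p}-\frac14}\le\mathsf U\le100\,m^{\frac1{2p}-\frac14}.$$
The upper bound follows from $d_E\le m^{1/p-1/2}$. For the lower bound it suffices to treat vectors, because extracting the diagonal is a contraction.

Let $\mu_1$ be uniform on $\{0,1\}^m$, and let $k$ be the first level with $e_k(\mu_1)\le m^{1/p}/8$. Rounding an optimal estimator makes at most $m/4$ bit errors on average. Hence the endpoints $x,x'$ of some edge of the cube have output laws at total variation distance at least $1/2$. The uniform law $\mu_2$ on this edge has $I_k(\mu_2)\ge1/16$, so $k\ge1$.

Put $\pi=m^{-1/p-1/2}$ and $\mu=\pi\mu_1+(1-\pi)\mu_2$. Take $W_0=x$, obtain $W_1$ from $W$ by replacing $x'$ with $x$, and let $W_2=W$. Then $H(W_1)\le C\pi m$ and $H(W)\le C$, so
$$\mathsf B^*(\mu)\le C\sqrt\pi\,m^{1/p}\sqrt{\pi m}+C\le C.$$
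Lemma 2 gives a price of at least $c\sqrt\pi\,m^{1/p}$, as claimed.

### 4.2 The supremum and spectral norms

For $\ell_\infty^m$ and for the spectral norm on $m\times m$ matrices, with $m\ge2$,
$$c\,m^{1/4}/\log m\le\mathsf U\le100\,m^{1/4}.$$
The upper bound follows from $d_E\le\sqrt m$. For the lower bound, take $m$ large and consider the grid $\{0,1/s,\dots,1\}^m$, where $s=\lceil\sqrt m\rceil$. In the matrix case, place it on the diagonal.

Let $k$ be the first level at which all grid pairs at distance at least $1/4$ have output laws with $\mathrm{TV}>1/2$. On one coordinate, let $A$ be the Laplacian of the path and let $Bf=f-\mathbb Ef$. The spectral gap of the path gives $B\preceq CmA$. Thus
$$\mathbf B:=\frac1m\sum_iB_i\preceq C\sum_iA_i=:\mathbf A.$$

A pair from $\nu_{\mathbf B}$ is at distance at least $1/4$ with probability at least $c$. Under $\nu_{\mathbf A}$, the number of jumps in each coordinate is dominated by a Poisson variable of bounded mean. The distance is therefore at most $\delta=C\log m/\sqrt m$ with probability $1-o(1)$.

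Lemma 4 yields a pair at distance at most $\delta$ with $h^2\ge c$ at level $k$. By minimality of $k$, Lemma 3 applies and gives the lower bound.

## 5 Conclusion

On product spaces, a stochastic chain can be chosen without knowing the learner exactly when the underlying metric is Hilbertian up to constants. For normed factors, Gaussian noise has the optimal order of loss among all channels.

The results concern the mutual information bound (4). We do not prove a converse for the sharper divergence bound in [2]. For randomized learners, (4) remains valid, but chains exploiting the learner's randomness can do better than $\mathsf B^*$. The order of $\mathsf U(E)$ for an arbitrary single normed space also remains open.

## Appendix A: Upper bounds in Theorems 1 and 2

Assume (1) holds on $\mathcal W$. Set $(a,b)=(D,1)$ in general. If $\mathcal W$ is a finite-dimensional normed space and $\phi$ is linear, set $(a,b)=(1,D)$ instead. We show that the Gaussian ladder has price at most $100a\sqrt b$.

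Let $\widehat W_k$ minimize $\mathbb E[d^2(W,w)\mid V_k]$ over $w$ in the support of $\mu$.

**Lemma 1.** Suppose $d_2(W,Y)\le\sigma$ and $I(W;Y)\le R$. With $\lambda=2^k$,
$$I_k(\mu)\le R+\tfrac12\lambda^2\sigma^2,\qquad d_2(W,\widehat W_k)\le a\left(4\sigma+\frac{2b\sqrt{2R}}\lambda\right).$$

*Proof.* Rescale the observation to $V=\lambda\phi(W)+G$, with $G$ standard Gaussian and independent of $(W,Y)$. We have $I(W;V)\le I(W;Y)+I(W;V\mid Y)$. Comparison with the Gaussian centered at $\lambda\phi(Y)$ bounds the last term by $\lambda^2\sigma^2/2$.

Given $V$, let $(W',Y')$ be a conditionally independent copy of $(W,Y)$. Then $d_2(W,\widehat W_k)\le d_2(W,W')$.

First consider the normed case. Identify the space with its image, so that $|x|\le\|x\|\le D|x|$. Put $G'=V-\lambda W'$, which gives $\lambda(W-W')=G'-G$. Choose a functional $f$, measurably in $(Y,Y')$, with
$$\|f\|_*=\|Y-Y'\|,\qquad\langle f,Y-Y'\rangle=\|Y-Y'\|^2.$$
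Then $|f|\le D\|Y-Y'\|$. Since $G$ is independent of $Y$,
$$I(G;Y,Y')=I(G;Y'\mid Y)\le I(G,W,Y;Y')=I(V;Y')\le R.$$

A law with mean $z$ has relative entropy at least $|z|^2/2$ with respect to the standard Gaussian. Hence $\mathbb E|\mathbb E[G\mid Y,Y']|^2\le2R$. With $\rho=d_2(Y,Y')$, Cauchy–Schwarz gives $|\mathbb E\langle f,G\rangle|\le D\rho\sqrt{2R}$. The same bound holds for $G'$. Therefore
$$\rho^2\le\mathbb E\langle f,W-W'\rangle+2\rho\sigma\le2D\rho\sqrt{2R}/\lambda+2\rho\sigma.$$
The claim follows from $d_2(W,W')\le\rho+2\sigma$.

In the general case, apply this argument with the Euclidean norm to $\phi(W)$ and the projection of $\phi(Y)$ onto the span of $\phi(\operatorname{supp}\mu)$. Then use $d(W,W')\le D|\phi(W)-\phi(W')|$. ∎

Define the nonincreasing function
$$r(\lambda)=\inf\{\sigma>0:R_\mu(\sigma)\le\lambda^2\sigma^2\}.$$
If $r(\lambda)>\sigma$, then $\lambda<\sqrt{R_\mu(\sigma)}/\sigma$. The layer-cake formula thus gives $\int_0^\infty r^2\le2\Gamma(\mu)$. Consequently, every geometric sequence $(\lambda_k)$ of ratio 2 satisfies
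$$\sum_k\lambda_kr(\lambda_k)^2\le4\Gamma(\mu).\tag{6}$$

Apply Lemma 1 with $\sigma\downarrow r(2^k)$ for the information, and with $\sigma\downarrow r(2^k/b)$ for the error. This gives
$$\sqrt{2I_k(\mu)}\le\sqrt3\,2^kr(2^k),\qquad d_2(W,\widehat W_k)\le7a\,r(2^k/b).$$
By Cauchy–Schwarz, (6) and (5),
$$\begin{aligned}\sum_kd_2(\widehat W_k,\widehat W_{k-1})\sqrt{2I_k(\mu)}&\le14\sqrt3\,a\sum_k2^kr(2^{k-1}/b)\,r(2^k)\\&\le14\sqrt3\,a\sqrt{32b}\,\Gamma(\mu)\le100a\sqrt b\,\mathsf B^*(\mu).\end{aligned}$$

To obtain a selection, keep the levels $|k|\le J$, begin at a point of the support, and end at $W$. The cost of the two end steps vanishes as $J\to\infty$, because $r$ is bounded and $r(\lambda)\le\sqrt{H(W)}/\lambda$. ∎

## Appendix B: Tools for the lower bounds

Fix a ladder of price less than $\Lambda$. In each application, all candidate laws belong to a finite family specified independently of the ladder. For each such $\mu$, choose a selection of cost at most $\Lambda\mathsf B^*(\mu)$.

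Keep only the levels used by these selections, add a constant observation, and renumber the levels $0,\dots,K$. Thus $V_0$ is constant and $V_K=W$. Put
$$e_k(\mu)=\inf_g d_2(W,g(V_k)).$$
Then $e_k$ is nonincreasing and $I_k$ is nondecreasing in $k$.

**Lemma 2 (Mixtures).** If $\mu=\pi\mu_1+(1-\pi)\mu_2$ belongs to the family and $k\ge1$, then
$$e_{k-1}(\mu_1)\sqrt{2\pi(1-\pi)I_k(\mu_2)}\le\Lambda\mathsf B^*(\mu).$$

*Proof.* In the selection for $\mu$, let $W_j$ be the last hypothesis at a level below $k$, counting $W_0$ as level zero. Then $d_2(W,W_j)\ge\sqrt\pi\,e_{k-1}(\mu_1)$. By the triangle inequality, the later steps have at least this total length. Each is charged information at least $I_k(\mu)$. Concavity of mutual information in the input law gives $I_k(\mu)\ge(1-\pi)I_k(\mu_2)$. ∎

**Lemma 3 (Four points).** Let $\{x,x',y,y'\}$ have diameter at most 1, with $d(x,x')\le\delta\le1/2$ and $d(y,y')\ge1/4$. Suppose the output laws of $y,y'$ have $\mathrm{TV}\le1/2$ at level $k-1$, and those of $x,x'$ have $h^2\ge h_0$ at level $k$. If the family contains $\mu=\frac\delta2(\delta_y+\delta_{y'})+\frac{1-\delta}2(\delta_x+\delta_{x'})$, then
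$$\Lambda\ge c\sqrt{\frac{h_0}{\delta\log(1/\delta)}}.$$

*Proof.* Start at $x$, move to $W$ with $x'$ replaced by $x$, and then move to $W$. The first step has length at most $\sqrt\delta$ and information at most $C\delta\log(1/\delta)$. The second costs at most $C\delta$. Hence $\mathsf B^*(\mu)\le C\delta\sqrt{\log(1/\delta)}$. Lemma 2 and (3) give $\Lambda\mathsf B^*(\mu)\ge c\sqrt{\delta h_0}$. ∎

A *Laplacian* on a finite set has the form $Af(x)=\sum_ya_{xy}(f(x)-f(y))$, with symmetric nonnegative weights. Let $\nu_A$ be the law of $(x,x')$, where $x$ is uniform and $x'\sim e^{-A}(x,\cdot)$. On a product set, $A_i$ denotes $A$ acting on coordinate $i$.

**Lemma 4 (Semigroup comparison).** If two Laplacians satisfy $\mathbf B\preceq\mathbf A$, then every family of probability measures $(P_x)$ satisfies
$$\mathbb E_{\nu_{\mathbf B}}h^2(P_x,P_{x'})\le2\,\mathbb E_{\nu_{\mathbf A}}h^2(P_x,P_{x'}).$$

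*Proof.* For $t\ge0$, we have $t/(1+t)\le1-e^{-t}\le2t/(1+t)$. Inversion reverses the order of positive definite matrices, so
$$I-e^{-\mathbf B}\preceq2\bigl(I-(I+\mathbf B)^{-1}\bigr)\preceq2\bigl(I-(I+\mathbf A)^{-1}\bigr)\preceq2(I-e^{-\mathbf A}).$$
Also, $\mathbb E_{\nu_{\mathbf A}}(f(x)-f(x'))^2=2\langle f,(I-e^{-\mathbf A})f\rangle$ under the uniform measure. Apply this to $f(x)=\sqrt{p_x(v)}$, where $p_x$ is a density of $P_x$, and integrate over $v$. ∎

## Appendix C: Lower bounds in Theorems 1 and 2

Since every price is at least 1, it suffices to consider $2\le D<c_2(\mathcal T)$ and prove $\mathsf U_\infty(\mathcal T)\ge c\sqrt D$.

**Step 1: near and far pairs.** Choose a finite $T\subseteq\mathcal T$ with $c_2(T)>D$. Let $A,B$ be the Laplacians of the weights in (2), so that $B\preceq A$. For a large integer $t$, define on $S=T^{t^2}$
$$\mathbf A=\frac1t\sum_iA_i,\qquad\mathbf B=\frac1t\sum_iB_i.$$
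Call $\nu_{\mathbf A}$ the *near* law and $\nu_{\mathbf B}$ the *far* law.

Under the far law, $d^2$ is a sum of $t^2$ independent bounded terms. Its mean is $t|T|^{-1}\sum b_{xy}d^2(x,y)+O(1)$, and its variance is $O(t)$. The near law has the same mean formula with $a$ in place of $b$. Prices are invariant under rescaling the metric. By (2), we may thus fix $t$ and rescale so that
$$\mathbb E_{\rm far}d^2=1,\qquad\mathbb P_{\rm far}(d^2\ge1/2)\ge0.9,\qquad\mathbb E_{\rm near}d^2\le D^{-2}.\tag{7}$$

**Step 2: a random family of laws.** Let $L$ be large and put $M=L/D$. A *configuration* $\omega$ has $L$ independent blocks. Block $l$ is far with probability $1/D$ and near otherwise. It contains a pair $(x_l^0,x_l^1)$ drawn from the corresponding law. Write $d_l=d(x_l^0,x_l^1)$.

Let $\mu_\omega$ be the law of $W=(x_l^{\xi_l})_{l\le L}$, where the $\xi_l$ are independent fair bits. Call $\omega$ *regular* if it has at most $2M$ far blocks and
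$$\sum_{\rm far}d_l^2\le2M,\qquad\sum_{\rm near}d_l^2\le2M/D.$$
By (7), a configuration is regular with probability $1-o(1)$ as $L\to\infty$.

Suppose $\omega,\omega'$ are regular and differ in at most $L^{2/3}$ blocks. For large $L$,
$$\mathsf B^*\bigl(\tfrac12\mu_\omega+\tfrac12\mu_{\omega'}\bigr)\le CM.\tag{8}$$
To see this, note that the union of the supports has diameter at most $2\sqrt{3M}+L^{1/3}\operatorname{diam}S\le5\sqrt M$. If $W$ lies in the support of $\mu_\omega$, obtain $W_1$ by replacing each near block by its first endpoint. Otherwise do the same using $\omega'$.

Then $W_1$ has at most $2^{2M+1}$ values, $d^2(W,W_1)\le2M/D$, and $W$ has at most $2^{L+1}$ values. Starting at a point of the support, the two steps cost at most
$$5\sqrt M\sqrt{2(2M+1)}+\sqrt{2M/D}\sqrt{2(L+1)}\le CM.$$

**Step 3: a common level.** Take any ladder of price less than $\Lambda$ on $\mathcal T^{t^2L}$. Apply the conventions of Appendix B to all the mixtures in (8). The asymptotic estimates below are uniform over ladders.

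Put $\eta=1/100$. Let $\kappa(\omega)$ be the first level at which the squared error under $\mu_\omega$ is at most $\eta M$. Choose the smallest $k$ with $\mathbb P(\kappa\le k)\ge1-\eta$. Then $\mathbb P(\kappa\ge k)\ge\eta$.

The squared error is at most $3M$ for regular configurations and at most $L(\operatorname{diam}S)^2$ for all configurations. Hence, for large $L$,
$$\mathbb E_\omega e_k(\mu_\omega)^2\le\eta M+3\eta M+o(L)\le M/20.\tag{9}$$

The regular configurations with $\kappa\ge k$ have probability at least $\eta/2$. By the bounded-differences inequality, a random $\omega'$ is regular and within $L^{2/3}$ blocks of such a configuration $\omega$ with probability $1-o(1)$.

For such a pair, if $k\ge1$, then $e_{k-1}(\mu_\omega)^2>\eta M$. Lemma 2 and (8) give $I_k(\mu_{\omega'})\le C\Lambda^2M$. This also holds for $k=0$. Every configuration has information at most $L\log2$, so
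$$\mathbb E_\omega I_k(\mu_\omega)\le C\Lambda^2M.\tag{10}$$

**Step 4: reduction to one block.** For $x\in S$, let $P_x^{l,\omega}$ be the law of $V_k$ when block $l$ of the input is $x$ and the other blocks are drawn as under $\mu_\omega$. This channel depends only on the other blocks of $\omega$. It is therefore independent of the type and pair of block $l$.

For $x,x'\in S$, let $\bar h^2(x,x')$ and $\bar\tau(x,x')$ be the averages of $h^2$ and $\mathrm{TV}$ between $P_x^{l,\omega}$ and $P_{x'}^{l,\omega}$. The averages are over $\omega$ and a uniform $l$.

For fixed $\omega$, independence of the bits gives
$$I_k(\mu_\omega)=I(\xi;V_k)\ge\sum_lI(\xi_l;V_k).$$
Use (3), average, and retain the near blocks. Since a block is near with probability at least $1/2$, (10) yields
$$\mathbb E_{\rm near}\bar h^2\le C\Lambda^2/D.\tag{11}$$

Next apply the estimation inequality in (3) to each block, and retain the far blocks. By (9),
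$$\frac M4\,\mathbb E_{\rm far}\bigl[d^2(1-\bar\tau)\bigr]\le\frac M{20}.$$
Together with (7), this gives $\mathbb E_{\rm far}(1-\bar\tau)\le0.1+0.4$. The inequality $h^2\ge\mathrm{TV}^2/2$ and Jensen's inequality now imply
$$\mathbb E_{\rm far}\bar h^2\ge1/8.\tag{12}$$

Lemma 4, averaged over the one-block channels, gives $\mathbb E_{\rm far}\bar h^2\le2\mathbb E_{\rm near}\bar h^2$. By (11) and (12), $\Lambda^2\ge cD$. This proves the lower bound in Theorem 1. Since $c_2(E)=d_E$, it also proves the lower bound in Theorem 2. ∎

## Appendix D: Proof of Theorem 3

We may assume that $D$ is large. Put $q=\lceil e^{D^2}\rceil$. By Friedman's theorem [17], there are arbitrarily large $q$-regular graphs whose random-walk operator $P$ has norm at most $3/\sqrt q$ on mean-zero functions.

Give such a graph the metric $d=\min(d_{\rm graph},D)$. Its nonzero distances lie in $[1,D]$, so embedding it as a regular simplex gives $c_2\le D$. Call two vertices *far* if their graph distance exceeds $D+2$. Put $\varepsilon=2^{-10}$, and take the graph so large that all but an $\varepsilon$ fraction of pairs are far.

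Let $\mu_u$ be uniform on the neighbors of $u$. Consider the laws
$$\mu=\tfrac14\mu_u+\tfrac14\mu_{u'}+\tfrac12\mu_{u''}.$$
Moving first to an adjacent vertex among $u,u',u''$ and then to $W$ shows that $\mathsf B^*(\mu)\le C(D+\sqrt{\log q})\le CD$.

Let $k\ge1$ be the first level at which the output laws of $\mu_u,\mu_{u'}$ have $1-\mathrm{TV}\le\varepsilon$ for every far pair. Some far pair fails this condition at level $k-1$. Its two supports are at distance $D$, so the proof of (3) gives
$$e_{k-1}\bigl(\tfrac12\mu_u+\tfrac12\mu_{u'}\bigr)\ge D\sqrt\varepsilon/2.$$
By Lemma 2,
$$I_k(\mu_{u''})\le C\Lambda^2\quad\text{for every }u''.\tag{13}$$

Now draw $u$ uniformly, draw $W\sim\mu_u$, and observe $V=V_k$. Let $f_v(x)$ be the density of $P_{V\mid W=x}$ with respect to $P_V$, and put $g_v=Pf_v$. Both functions have mean one over the vertices.

Write $\gamma=\mathbb P(g_V(u)\le8)$ and $\tilde g_v=g_v\mathbf1\{g_v\le8\}$. For independent uniform $u,u'$,
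$$2\varepsilon\ge\int\mathbb E\min\{g_v(u),g_v(u')\}\,dP_V\ge\frac18\int(\mathbb E\tilde g_v)^2\,dP_V\ge\frac{\gamma^2}8.$$
Thus $\gamma\le1/8$.

Fix $v$ and drop it from the notation. For $i\ge0$, put
$$\theta_i=16\cdot2^i,\qquad S_i=\{\theta_i/2<g\le\theta_i\},\qquad f_i=f\,\mathbf1\{f\le\sqrt q\,\theta_i\}.$$
Let $s_i$ be the uniform measure of $S_i$. Then
$$\sum_i s_i\le\tfrac18,\qquad\sum_i\theta_is_i\le2,\qquad\sum_i\|f_i\|_2^2/\theta_i\le2\sqrt q.$$
By the spectral bound and Cauchy–Schwarz,
$$\begin{aligned}\mathbb P\bigl(g(u)>8,\ f(W)\le\sqrt q\,g(u)\mid V=v\bigr)&\le\sum_i\langle\mathbf1_{S_i},Pf_i\rangle\\&\le\frac18+\frac3{\sqrt q}\sum_i\sqrt{s_i}\,\|f_i\|_2\le\frac18+6q^{-1/4}.\end{aligned}$$

Hence $f_V(W)/g_V(u)>\sqrt q$ with probability at least $1/2$. The negative part of the logarithm of this ratio has mean at most 1, because the reciprocal of the ratio has mean at most 1. Therefore
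$$I(W;V\mid u)=\mathbb E\log\frac{f_V(W)}{g_V(u)}\ge\frac14\log q-1.$$
Comparison with (13) gives $\Lambda\ge cD$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Suppose the space contains points $w_0,\dots,w_N$ of diameter $d(w_0,w_N)=1$, with consecutive distances at most $\delta\le1/2$. For a deterministic ladder, take the first level at which these points do not all lie in one cell. It separates some consecutive pair, while the preceding level does not separate $w_0$ from $w_N$. Lemma 3 gives
$$\Lambda\ge c\bigl(\delta\log(1/\delta)\bigr)^{-1/2}.$$
On $[0,1]$, the number $\delta$ can be arbitrarily small. On $\mathcal T^n$, change the coordinates from one fixed point to another, one at a time. After rescaling, $\delta=n^{-1/2}$. ∎

**Corollary 1.** Suppose (1) holds. In Lemma 1, choose $2^k$ between $\sqrt R/\sigma$ and $2\sqrt R/\sigma$. This gives the second statement with $\alpha=3$ and $\beta=7D$.

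Conversely, assume the second statement. For $|j|\le J$, choose a level with error at most $\beta2^{-j}$ and information at most $\alpha(R_\mu(2^{-j})+\varepsilon)$. Replacing these levels by their running maxima preserves both bounds.

Form a selection from them, let $\varepsilon\downarrow0$, and then let $J\to\infty$. The costs of the two end steps vanish. By (5),
$$\mathsf B(\mathsf V,\mu)\le C\beta\sqrt\alpha\sum_j2^{-j}\sqrt{R_\mu(2^{-j})}\le C\beta\sqrt\alpha\,\mathsf B^*(\mu).$$
Thus $\mathsf U_\infty(\mathcal T)\le C\beta\sqrt\alpha$, and Theorem 1 gives $c_2(\mathcal T)\le C\alpha\beta^2$. ∎
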